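\documentclass[hidelinks,onefignum,onetabnum]{siamart251216}

\usepackage{amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{booktabs}

\newsiamremark{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\En}{\mathcal E}
\newcommand{\ts}{\widetilde s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Optimal Observable Estimation from Fidelity Probes:
Copies, Settings, and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{Observable Estimation from Fidelity Probes}{}

\begin{document}

\maketitle

\begin{abstract}
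A fidelity probe tests one copy of an unknown state against a chosen pure state
and returns one bit.  We determine how accurately such probes can estimate the
expectation of a given observable when the state is pure and is otherwise
restricted only to a ball around a known centre.  For every observable,
dimension, centre, radius, copy budget, and number of feedback rounds, we find
the minimax root-mean-square error of randomized protocols up to universal
constants.  We also find the number of distinct settings required, up to
constants in that number and in the error.  Without feedback, the error in
excess of the quantum limit is governed by a truncated \(\ell_2\) norm of the
spectral spread of the observable.  One feedback round replaces the leading part
of this norm by an \(\ell_{2/3}\) quasi-norm with faster decay in the budget, and
further rounds gain at most a constant.  For a Pauli observable in dimension
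\(D\), with no localization, a small error \(\varepsilon\) takes
\(\Theta(D/\varepsilon^2)\) copies without feedback and
\(\Theta(1/\varepsilon^2+\min\{D/\varepsilon^2,D^{3/2}/\varepsilon\})\) copies
with it.  The adaptive lower bound rests on an exact convolution theorem for
posterior laws of quadratic forms.  We also obtain the minimax rates for mixed
states, where feedback gains only a constant, and for the Schmidt spectrum of a
subsystem of fixed dimension around an entangled centre with a simple largest
coefficient.
\end{abstract}

\section{Introduction}

Many experiments on a quantum state are run to learn one number, such as an
energy or a correlation.  In self-guided tomography and related methods
\cite{ferrie,granade}, the available measurement is a fidelity probe: the
experimenter chooses a unit vector \(\phi\), and one copy of the unknown state
\(\psi\) returns a success with probability \(\abs{\ip{\phi}{\psi}}^2\).  Such an
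experiment consumes \(B\) copies, \(K\) distinct probe settings, and \(T\)
feedback rounds, at very different prices.

Hay and Sharon \cite{hay_sharon} recently studied how to spend these resources
on a specified task.  They linearize the task at a calibrated centre, place
probes along its most sensitive directions, and allocate shots optimally for a
local variance surrogate.  They point out that their argument for dispensing with
feedback is confined to this surrogate, and in their full-state experiments an
adaptive method is more accurate at large radius.  This leaves the underlying
question open: what is the least error that any protocol can achieve with given
copies, settings, and feedback, and when does a fixed batch achieve it?

We answer this question, up to universal constants, for every task of the form
\(A(\psi)=\ip{\psi}{O\psi}\).  The state may be any pure state with infidelity
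at most \(R^2\) to a centre \(\psi_0\), so \(R=1\) means that no prior information
is available.  Let \(v\) be the standard deviation of \(O\) in \(\psi_0\), let
\(s_j\) be the gap between its \(j\)th largest and \(j\)th smallest eigenvalues,
and put \(n=BR^2\).  For \(n\ge1\), the minimax root-mean-square error of a
randomized fixed batch has order
\begin{equation}
\frac{v+Rs_1}{\sqrt B}
+\frac{R}{\sqrt B}\Bigl(\sum_{j\le n}s_j^2\Bigr)^{1/2}.
\label{eq:intro-fixed}
\end{equation}
With any positive number of feedback rounds, it has order
\begin{equation}
\frac{v+Rs_1}{\sqrt B}
+\frac1B\Bigl(\sum_{j\le\sqrt n}s_j^{2/3}\Bigr)^{3/2}
+\frac{R}{\sqrt B}\Bigl(\sum_{\sqrt n<j\le n}s_j^2\Bigr)^{1/2}.
\label{eq:intro-adaptive}
\end{equation}
A limit of \(K\) settings adds \(R^2s_K/\sqrt K\) to either expression, with
\(K\) determined up to a universal factor.  The first term is the error of the
best unrestricted quantum measurement, and its part \(v/\sqrt B\) is what the
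local surrogate sees.  The remaining terms are the price of fidelity access.
They come from the curvature of the task and can exceed the first term by a
power of the dimension.

The main difficulty is the lower bound \eqref{eq:intro-adaptive}.  Two known
pure states are about as easy to distinguish with a fidelity probe as with any
measurement, so a two-point argument gives only the first term.  We must compare
high-dimensional mixtures, against protocols that exploit success probabilities
near zero and one.  We do so by simulating fidelity probes with photodetection.
Under a complex Gaussian prior, every photodetection posterior is a Gaussian
density times a sum of squared moduli of entire functions.  This forces the
posterior law of each Hermitian quadratic form to have an explicit Gaussian
quadratic form as a convolution factor, for every adaptive strategy and every
outcome.

The closest earlier work is \cite{hay_sharon}, from which we take the problem,
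the resource model, and the first-order probe direction.  Under the same access,
Lumbreras and Tomamichel \cite{lumbreras} learn the full state with small regret,
using opposite pairs of probes to remove curvature bias.  Two-stage measurements
that are asymptotically optimal in fixed dimension appear in \cite{girotti}.
When the observable is revealed only after measurement, Hilbert--Schmidt norms
govern classical shadows \cite{huang}, and purity produces an intermediate
\(1/\varepsilon\) regime \cite{grier}; that model restricts the timing of the
measurement, whereas ours restricts its form.  Classically, quadratic functionals
have a well-developed theory under a given design \cite{donoho}, and adaptive
phaseless queries have been studied for regret \cite{lattimore}.  The Euclidean
norm in \(\mathbb R^d\) can be estimated from \(\Theta(d/\varepsilon^2)\) adaptive
linear measurements with Gaussian noise, and two stages suffice
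\cite{maiti,meisami}.  Those results concern one isotropic functional and
state-independent noise.  Our division of the spectrum into resolved and randomly
probed parts follows trace estimation \cite{meyer}.  Differentiating along a path
of priors is also used, with different estimates, for state moments in
\cite{liu}.

Our lower bounds use the whole ball.  They apply within any known linear
subspace, but a curved parametric family, such as the ground-state families of
\cite{hay_sharon}, may be easier.  We allow arbitrary probe states and do not
count circuit depth.

We prove the following results.
\begin{enumerate}
\item Algorithm \ref{alg:design} attains \eqref{eq:intro-fixed} without feedback
and \eqref{eq:intro-adaptive} with one round, together with the stated dependence
on settings (Theorem \ref{thm:upper}).
\item No protocol does better by more than universal constants, even if it adapts
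after every copy (Theorem \ref{thm:lower}).  The main tool is the convolution
identity of Theorem \ref{thm:convolution}.
\item For mixed states in the corresponding ball, \eqref{eq:intro-fixed} is the
minimax rate with or without feedback (Theorem \ref{thm:mixed}).
\item We determine both rates for the Schmidt spectrum when one subsystem has
fixed dimension and the centre is entangled with a simple largest coefficient
(Corollary \ref{cor:schmidt}).
\end{enumerate}

\section{Task Geometry and Minimax Error}
\label{sec:geometry}

This section expands the task exactly around the centre and defines the
quantities that appear in the bounds.  Throughout, \(c\) and \(C\) are positive
universal constants whose values may change, \(X\lesssim Y\) means \(X\le CY\),
and \(X\asymp Y\) means that both \(X\lesssim Y\) and \(Y\lesssim X\).  Inner
products are linear in the second argument.  For matrices, \(\norm\cdot\) and
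\(\norm\cdot_F\) are the operator and Frobenius norms.

\subsection{Exact expansion and spectral spread}

Fix \(D\ge2\), a unit vector \(\psi_0\in\C^D\), and \(0<R\le1\).  The localization
ball is
\[
\mathcal B_R=\{\psi\in\C^D:\norm\psi=1,\ 1-\abs{\ip{\psi_0}{\psi}}^2\le R^2\}.
\]
Up to phase, its elements are \(\psi_z=(1-\norm z^2)^{1/2}\psi_0+z\), where
\(z\perp\psi_0\) and \(\norm z\le R\).

Let \(O\) be Hermitian and \(A(\psi)=\ip{\psi}{O\psi}\).  Put \(a_0=A(\psi_0)\),
\(g=(O-a_0I)\psi_0\), and \(v=\norm g\).  Let \(H\) be the compression of
\(O-a_0I\) to \(\psi_0^\perp\).  Then \(g\perp\psi_0\) and
\begin{equation}
A(\psi_z)=a_0+2(1-\norm z^2)^{1/2}\Real\ip gz+\ip{z}{Hz}.
\label{eq:expansion}
\end{equation}
The task metric of \cite{hay_sharon} records only the gradient \(g\).  Here it
has the single nonzero eigenvalue \(4v^2\) when \(v>0\).  The next definition
describes the quadratic term; see \cite{knyazev} for its use in matrix analysis.

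\begin{definition}[Spectral spread]
If \(o_1\ge\cdots\ge o_D\) are the eigenvalues of \(O\), set
\(s_j=o_j-o_{D+1-j}\) for \(1\le j\le D/2\), and \(s_j=0\) for \(j>D/2\).
\end{definition}

The sequence is nonincreasing and is unchanged by adding a multiple of \(I\) to
\(O\).  Since \(\norm{O-a_0I}\le s_1\le2\norm{O-a_0I}\), we have
\begin{equation}
\norm H\le s_1\le2(v+\norm H).
\label{eq:s1}
\end{equation}

\subsection{Protocols and error scales}

\begin{definition}[Fidelity protocol and minimax error]
A \((B,K,T)\) protocol measures at most \(B\) copies with at most \(K\) distinct
probes, in at most \(T+1\) batches.  The probes and shot counts of a batch may
depend on a random seed and on earlier batches.  A fresh copy measured with probe
\(\phi\) succeeds with probability \(F=\abs{\ip\phi\psi}^2\).  The minimax error is
\[
\Risk(B,K,T)=\inf\ \sup_{\psi\in\mathcal B_R}
\bigl\{\E_\psi(\widehat A-A(\psi))^2\bigr\}^{1/2},
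\]
where the infimum is over all such protocols and all estimators \(\widehat A\).
The value \(\infty\) for \(K\) or \(T\) removes that constraint.
\end{definition}

\begin{definition}[Error scales]
For an integer \(B\ge1\), put \(n=BR^2\) and \(k=\lfloor\sqrt n\rfloor\), and
define
\begin{align*}
\Psi_{\rm q}&=(v+Rs_1)\min\{R,B^{-1/2}\},
&\Psi_{\rm fix}&=\frac R{\sqrt B}\Bigl(\sum_{j\le n}s_j^2\Bigr)^{1/2},\\
\Psi_{\rm head}&=\frac1B\Bigl(\sum_{j\le k}s_j^{2/3}\Bigr)^{3/2},
&\Psi_{\rm tail}&=\frac R{\sqrt B}\Bigl(\sum_{k<j\le n}s_j^2\Bigr)^{1/2}.
\end{align*}
Set \(\Phi_0=\Psi_{\rm q}+\Psi_{\rm fix}\), and
\(\Phi_T=\Psi_{\rm q}+\Psi_{\rm head}+\Psi_{\rm tail}\) for \(1\le T\le\infty\).
\end{definition}

We use two standard testing facts.  If a smooth family \(P_\theta\) on a finite
set has Fisher information \(\mathcal I(\theta)\), then Cauchy--Schwarz gives
\begin{equation}
\TV(P_a,P_b)\le\frac12\int_a^b\sqrt{\mathcal I(\theta)}\,d\theta.
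\label{eq:tv}
\end{equation}
If two states have outcome laws \(P,P'\) and task values that differ by
\(\Delta\), then the average of the two mean squared errors of any estimator is at
least
\begin{equation}
\tfrac14\Delta^2\{1-\TV(P,P')\}.
\label{eq:two-point}
\end{equation}
Random seeds are handled by conditioning on them.  We begin by identifying the
scale \(\Psi_{\rm q}\).

\begin{proposition}[Error of unrestricted measurements]
\label{prop:quantum}
The minimax error on \(\mathcal B_R\) over all quantum measurements of \(B\)
copies is \(\asymp\Psi_{\rm q}\).  In particular,
\(\Risk(B,\infty,\infty)\gtrsim\Psi_{\rm q}\).
\end{proposition}

\begin{proof}
The constant estimate \(a_0\) has error at most \(2vR+s_1R^2\).  Measuring \(O\)
on every copy has error at most
\(\norm{(O-a_0I)\psi}/\sqrt B\le(v+Rs_1)/\sqrt B\).

For the converse, let \(t=\min\{R,B^{-1/2}\}/4\).  Consider the states
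\(\cos\alpha\,\psi_0+\sin\alpha\,u\), where \(u\perp\psi_0\) is a unit vector and
\(\abs\alpha\le R\).  If two angles differ by at most \(2t\), the \(B\)-fold
tensor powers have trace distance at most \(2t\sqrt B\le1/2\).  For \(v>0\), the
choice \(u=g/v\), \(\alpha=\pm t\) gives task difference \(2v\sin2t\).  Next take
an eigenvector \(u\) of \(H\) with eigenvalue \(\pm\norm H\), with its phase
chosen so that \(\Real\ip gu=0\).  The angles \(R\) and \(R-t\) give task
difference \(\norm H\sin(2R-t)\sin t\gtrsim\norm HRt\).  Now apply
\eqref{eq:two-point} and \eqref{eq:s1}.
\end{proof}

\section{Spectral Design with One Feedback Round}
\label{sec:design}

The expansion \eqref{eq:expansion} reduces the design problem to estimating a
quadratic form.  We construct three estimators, suited to the leading, middle,
and trailing parts of its spectrum, and then combine them.  In this section
\(\psi\in\mathcal B_R\), the parameter \(N>0\) is a nominal shot budget, and
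\(\widehat F\) denotes an observed success frequency.

\subsection{Fixed probes}

The first estimator measures eigenvectors directly.

\begin{proposition}[Eigenvector probes]
\label{prop:eigen}
Let \(X\) be Hermitian of rank \(d\), and let \(\Pi\) project onto its range.  A
fixed batch with \(d\) settings and at most \(N+d\) copies gives an unbiased
estimate of \(\ip\psi{X\psi}\) with variance at most
\(\norm X_F^2\norm{\Pi\psi}^2/N\).
\end{proposition}

\begin{proof}
For each eigenpair \((x_j,e_j)\) with \(x_j\ne0\), use the probe \(e_j\) on
\(N_j=\lceil Nx_j^2/\norm X_F^2\rceil\) copies.  The estimate
\(\sum_jx_j\widehat F_j\) is unbiased, and its variance is at most
\(\sum_jx_j^2\abs{\ip{e_j}\psi}^2/N_j\).
\end{proof}

Random superpositions keep this shot noise while using fewer settings.  For
\(X\succeq0\), define its \emph{dyadic blocks} \(X_i\), \(i\ge0\), as the parts of
\(X\) with eigenvalues in \((t_i/2,t_i]\), where \(t_i=2^{-i}\norm X\).  Let
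\(\Pi_i\) project onto the range of \(X_i\), and let \(d_i\) be its rank.

\begin{proposition}[Random block probes]
\label{prop:random}
Let \(X\succeq0\) have range in \(\psi_0^\perp\), and let \(K\ge1\).  A randomized
fixed batch with at most \(K\) settings and \(N+K\) copies gives an unbiased
estimate of \(\ip\psi{X\psi}\) with variance at most
\[
\frac{8R^4\norm X^2}{K}+\frac{4R^2\norm X_F^2}{N}.
\]
\end{proposition}

\begin{proof}
Assume \(X\ne0\).  Select block \(i\) with probability
\(\pi_i=2^{-i-2}+\norm{X_i}_F^2/(2\norm X_F^2)\).  If it is empty, put \(Y=0\).
Otherwise form
\[
\phi=(\Tr X_i)^{-1/2}\sum_j\sqrt{x_j}\,\omega_je_j
\]
from its eigenpairs and independent uniform phases \(\omega_j\).  Use this probe
on \(\lceil N/K\rceil\) copies, and put \(Y=\widehat F\Tr X_i/\pi_i\).  Averaging
over the phases gives \(\E F=\ip\psi{X_i\psi}/\Tr X_i\) and
\(\E F^2\le2(\E F)^2\).  Hence \(Y\) is unbiased, and
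\[
\E Y^2\le\sum_i\frac1{\pi_i}
\Bigl\{2\ip\psi{X_i\psi}^2+\frac KN\ip\psi{X_i\psi}\Tr X_i\Bigr\}.
\]
Use \(\ip\psi{X_i\psi}\le t_i\norm{\Pi_i\psi}^2\),
\(t_i\Tr X_i\le2\norm{X_i}_F^2\), and \(\sum_i\norm{\Pi_i\psi}^2\le R^2\).
Bounding \(\pi_i\) below by each of its two summands in turn gives
\(\E Y^2\le8R^4\norm X^2+4KR^2\norm X_F^2/N\).  Average \(K\) independent
repetitions.
\end{proof}

\subsection{Recentred probes}

The variance in Proposition \ref{prop:eigen} is small when the probes are nearly
orthogonal to the state.  A first batch can arrange this within each block, by
estimating the direction of \(\Pi_i\psi\).

\begin{proposition}[Pilot direction in a subspace]
\label{prop:pilot}
Let \(\Pi\) be an orthogonal projection of rank \(d\ge1\).  A fixed batch with at
most \(Cd\) settings and \(N+Cd\) copies gives a unit vector \(u\) in its range
such that \(\E\norm{(\Pi-uu^*)\psi}^2\lesssim d^2/N\).
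\end{proposition}

\begin{proof}
Identify the range with \(\C^d\).  There are \(m\le Cd\) vectors \(b_l\) such that
\[
\sum_lb_lb_l^*\preceq CmI,
\qquad
\sum_l\abs{\ip{b_l}{Yb_l}}\ge cm\norm Y
\]
for every Hermitian \(Y\) of rank at most two.  Indeed, when \(m\) is a large
multiple of \(d\), complex Gaussian vectors have both properties with positive
probability; the second is the rank-two lower isometry bound of \cite{candes} in
the complex case.  Put \(\delta(x,y)=\min_{\abs\omega=1}\norm{x-\omega y}\) and
\(Y=xx^*-yy^*\).  Then
\[
2\norm Y^2\ge\norm Y_F^2
=\norm x^4+\norm y^4-2\abs{\ip xy}^2
\ge\tfrac12\delta(x,y)^2(\norm x^2+\norm y^2).
\]
Factoring each difference of squares and applying Cauchy--Schwarz gives
\(\sum_l(\abs{\ip{b_l}x}-\abs{\ip{b_l}y})^2\gtrsim m\delta(x,y)^2\).  Since
\(\norm{b_l}^2\le Cm\), the unit vectors \(\phi_l=b_l/\norm{b_l}\) satisfy
\begin{equation}
\sum_l(\abs{\ip{\phi_l}x}-\abs{\ip{\phi_l}y})^2\gtrsim\delta(x,y)^2.
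\label{eq:stable}
\end{equation}

Use each \(\phi_l\) on \(\lceil N/m\rceil\) copies, and let \(\widehat x\) minimize
\(\sum_l(\abs{\ip{\phi_l}{x}}-\widehat F_l^{1/2})^2\).  Minimality, the triangle
inequality, and \eqref{eq:stable} give
\(\delta(\widehat x,\Pi\psi)^2\lesssim\sum_l(\widehat F_l^{1/2}-F_l^{1/2})^2\).
A summand vanishes if \(F_l=0\), and otherwise has mean at most
\(\E(\widehat F_l-F_l)^2/F_l\le m/N\).  Take for \(u\) any unit vector with
\(\widehat x\in\C u\).
\end{proof}

\begin{proposition}[Recentred block probes]
\label{prop:recentred}
Let \(X\succeq0\) have rank \(d\ge1\) and range in \(\psi_0^\perp\), and put
\(\Lambda=\Tr X^{2/3}\).  One feedback round, \(Cd\) settings, and \(C(N+d)\)
copies give an unbiased estimate of \(\ip\psi{X\psi}\) with variance
\[
\lesssim\frac{R^2\norm X^2}{N}+\frac{\Lambda^3}{N^2}.
\]
\end{proposition}

\begin{proof}
For each nonempty block put \(N_i=N(2^{-i}+d_it_i^{2/3}/\Lambda)\).  Since
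\(\sum_id_it_i^{2/3}\le2\Lambda\), these budgets sum to at most \(4N\).  In the
first batch, obtain \(u_i\) from Proposition \ref{prop:pilot} with \(\Pi_i\) and
\(N_i\), and put \(P_i=\Pi_i-u_iu_i^*\).  In the second batch, apply Proposition
\ref{prop:eigen} with budget \(N_i\) to both \(X_i-P_iX_iP_i\) and \(P_iX_iP_i\),
and add all the estimates.

The first matrix has rank at most two, norm at most \(t_i\), and range in
\(\psi_0^\perp\).  The second has squared Frobenius norm at most \(d_it_i^2\) and
range inside that of \(P_i\).  Given the first batch, the estimates are
independent and unbiased.  The total variance is therefore at most
\[
\sum_i\frac{2t_i^2R^2+d_it_i^2\,\E\norm{P_i\psi}^2}{N_i}
\lesssim
\sum_i\Bigl(\frac{t_i^2R^2}{N_i}+\frac{d_i^3t_i^2}{N_i^2}\Bigr)
\le\frac{2R^2\norm X^2}N+\frac{\Lambda^2}{N^2}\sum_id_it_i^{2/3}.
\]
The last sum is at most \(2\Lambda\).
\end{proof}

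The exponent \(2/3\) arises from minimizing \(\sum_id_i^3t_i^2/N_i^2\) over the
block budgets.  Section \ref{sec:adaptive} shows that it cannot be improved.

\subsection{The complete design}

Let \(\mu\) be a median eigenvalue of \(H\), and write \(H-\mu I=H^+-H^-\) on
\(\psi_0^\perp\), where \(H^\pm\) are the positive and negative parts.  If the
\(j\)th largest eigenvalue of \(H^\pm\) is nonzero, it is at most the gap between
the \(j\)th largest and \(j\)th smallest eigenvalues of \(H\).  By interlacing, it
is at most \(s_j\).  Moreover,
\begin{equation}
O=a_0I+(g\psi_0^*+\psi_0g^*)+\mu(I-\psi_0\psi_0^*)+H^+-H^-.
\label{eq:split}
\end{equation}
For \(v>0\), the second term has eigenvectors \((\psi_0\pm g/v)/\sqrt2\).  These
are the two orientations of the spectral probe of \cite{hay_sharon}.

The algorithm uses a small universal constant \(\kappa\), and a constant \(n_0\)
so large that \(\lfloor\kappa n\rfloor\ge2k\ge2\) whenever \(n\ge n_0\).

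\begin{algorithm}[H]
\caption{Second-order spectral fidelity design}
\label{alg:design}
\textbf{Input.} Observable \(O\); centre \(\psi_0\); radius \(R\); parameters
\(B,K,T\).
\begin{enumerate}
\item If \(n<n_0\), return \(a_0\).  Otherwise put \(N=\kappa B\),
\(\ell=\lfloor\kappa n\rfloor\), and \(K'=\min\{K,\ell\}\).  Put \(k'=0\) if
\(T=0\), and \(k'=\min\{K,k\}\) if \(T\ge1\).
\item Estimate the second term of \eqref{eq:split} by Proposition
\ref{prop:eigen}.  Estimate the third by using the probe \(\psi_0\) on
\(\lceil N\rceil\) copies.
\item Order the eigenvalues of each of \(H^\pm\) decreasingly.  Estimate the part
with \(j\le k'\) by Proposition \ref{prop:recentred}, the part with \(k'<j\le K'\)
by Proposition \ref{prop:eigen}, and the part with \(K'<j\le\ell\) by Proposition
\ref{prop:random} with \(K'\) settings.  Discard the rest.
\end{enumerate}
\textbf{Output.} The estimates combined according to \eqref{eq:split}.
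\end{algorithm}

\begin{theorem}[Error of the spectral design]
\label{thm:upper}
There is a universal integer \(C\) such that, for every \(O,\psi_0,R\), all
integers \(B,K\ge1\), and \(0\le T\le\infty\),
\[
\Risk(B,CK,T)\le C\Bigl(\Phi_T+\frac{R^2s_K}{\sqrt K}\Bigr).
\]
Algorithm \ref{alg:design} attains this bound with at most \(\min\{T,1\}\)
feedback rounds.
\end{theorem}

\begin{proof}
If \(n<n_0\), the error is at most \(2vR+s_1R^2\lesssim\Psi_{\rm q}\).  Otherwise
the algorithm uses at most \(CK'\) settings and \(C(N+\ell)\le2C\kappa B\) copies,
which is at most \(B\) for small \(\kappa\).  The two uses of Proposition
\ref{prop:recentred} share one feedback round.  The discarded parts contribute
bias at most \(R^2s_\ell\).  The mean squared error is therefore
\[
\lesssim\frac{v^2+R^2s_1^2}B
+\frac1{B^2}\Bigl(\sum_{j\le k'}s_j^{2/3}\Bigr)^3
+\frac{R^2}B\sum_{k'<j\le\ell}s_j^2
+\frac{R^4s_{K'}^2}{K'}+R^4s_\ell^2.
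\]
Since \(\ell-k\gtrsim n\), monotonicity gives
\(R^4s_\ell^2\lesssim\Psi_{\rm tail}^2\le\Psi_{\rm fix}^2\).  This also bounds the
fourth term when \(K'\ne K\).  The claim follows if \(T=0\) or \(k'=k\).  In the
remaining case \(k'=K<k\), and the additional terms satisfy
\[
\frac{R^2}B\sum_{K<j\le k}s_j^2\le\frac{R^4ks_K^2}n\le\frac{R^4s_K^2}K.
\]
\end{proof}

\section{Limits of Fixed Batches and Few Settings}
\label{sec:fixed}

We now turn to lower bounds.  All of them move weight between directions with
large and small task values, so we first fix these directions.

\subsection{Paired task directions}

Compress \(O-a_0I\) to \(\{\psi_0,g\}^\perp\).  Let \(d_*\) be half the dimension
of this subspace, rounded down, and let \(\ts_j\) be the spectral spread of the
compression.  Interlacing gives \(s_{j+2}\le\ts_j\le s_j\).  For \(j\le d_*\),
choose orthonormal eigenvectors \(e_j^+\) and \(e_j^-\) for its \(j\)th largest and
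\(j\)th smallest eigenvalues, and let \(\mu'\) be a median eigenvalue.  For \(z\)
in their span, \eqref{eq:expansion} becomes
\begin{equation}
A(\psi_z)=a_0+\mu'\norm z^2+f(z),
\qquad
f(z)=\sum_j\bigl(x_j^+\abs{z_j^+}^2-x_j^-\abs{z_j^-}^2\bigr),
\label{eq:paired}
\end{equation}
where \(x_j^\pm\ge0\) and \(x_j^++x_j^-=\ts_j\).

Write \(\widetilde\Psi_\bullet\) for an error scale computed from \(\ts_j\).
Shifting the indices by two loses at most two terms of each sum.  Also
\(s_1/B\le Rs_1/\sqrt B\le\Psi_{\rm q}\) when \(n\ge1\), and the sums are empty when
\(n<1\).  Thus
\begin{equation}
\Psi_\bullet\lesssim\widetilde\Psi_\bullet+\Psi_{\rm q},
\qquad\bullet\in\{{\rm fix},{\rm head},{\rm tail}\}.
\label{eq:tilde}
\end{equation}
By Proposition \ref{prop:quantum}, it suffices to prove the bounds for these
three scales with tildes, and for \(n\ge1\).

\subsection{Setting and fixed-batch bounds}

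A setting reveals at most one complex amplitude, however often it is repeated.

\begin{proposition}[Error forced by few settings]
\label{prop:settings}
For all \(B,K\ge1\), we have \(\Risk(B,K,\infty)\gtrsim R^2s_{4K}/\sqrt K\).
\end{proposition}

\begin{proof}
Since \(\ts_{2K}\ge s_{4K}\), assume \(\ts_{2K}>0\).  Draw \(z\) uniformly from the
sphere of radius \(R\) in \(U=\operatorname{span}\{e_j^\pm:j\le2K\}\).  Whenever a
new probe \(\phi\) is introduced, reveal \(\ip\phi z\), which determines its
success probability.  At the end, reveal further amplitudes until exactly \(K\)
dimensions of \(U\) are known.  By induction and unitary invariance, the
conditional law is that of \(z'+\rho\omega\).  Here \(z'\) and \(\rho\) are known,
\(\omega\) is uniform on the unit sphere of a known subspace \(U'\subset U\) of
dimension \(3K\), and \(\E\rho^2=3R^2/4\).

By interlacing, the compression \(H'\) of \(H\) to \(U'\) has \(K\) eigenvalues
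that exceed \(K\) others by at least \(\ts_{2K}\).  Hence
\[
\Var\ip\omega{H'\omega}
=\frac{\norm{H'-(3K)^{-1}(\Tr H')I}_F^2}{3K(3K+1)}
\ge\frac{\ts_{2K}^{\,2}}{24K}.
\]
The cross term \(2\rho\Real\ip{Hz'}{\omega}\) is odd in \(\omega\), so it is
uncorrelated with this quadratic form.  The mean posterior variance of the task is
thus at least \(\E\rho^4\,\ts_{2K}^{\,2}/(24K)\gtrsim R^4s_{4K}^2/K\).
\end{proof}

A fixed batch has a different weakness: it cannot follow the gradient of the task
as that gradient turns across the ball.

\begin{proposition}[Error forced by a fixed batch]
\label{prop:fixed}
We have \(\Risk(B,\infty,0)\gtrsim\Psi_{\rm fix}\).
\end{proposition}

\begin{proof}
Assume \(n\ge1\), let \(j\) range up to \(\min\{n,d_*\}\), and put
\(Z^2=\sum_j\ts_j^{\,2}\).  If \(Z^2\le6s_1^2\), Proposition \ref{prop:quantum}
suffices.  Otherwise set
\begin{equation}
\gamma=\frac1{128\sqrt B},
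\qquad
\sigma_j=\max\{R\ts_j/Z,\,2\gamma\}.
\label{eq:fixed-sigma}
\end{equation}
Then \(\sigma_j^2\le R^2/6\) and \(R^2\le\sum_j\sigma_j^2\le2R^2\).  With
independent standard complex Gaussians \(\xi_j\), define for \(\abs\theta\le1\)
\[
y_\theta=\sum_j\sigma_j\xi_j(\cos\alpha_j\,e_j^++\sin\alpha_j\,e_j^-),
\qquad
\alpha_j=\frac\pi4-\frac{\theta\gamma}{\sigma_j}.
\]
The norm of \(y=y_\theta\) does not depend on \(\theta\).  Take the state
\(\psi_z\) with \(z=Ry/\norm y\), and reveal \(\xi\) after the design is fixed.

Write a probe as \(\phi=a\psi_0+bu\), where \(u\perp\psi_0\) is a unit vector and
\(b\ge0\), and put \(P=I-uu^*\).  Projecting onto \(\psi_0^\perp\) gives
\[
1-F=\dist(\phi,\C\psi_z)^2\ge\dist(bu,\C y)^2=b^2\norm{Py}^2/\norm y^2.
\]
Since \(\dot F^2\le4Fb^2\abs{\ip u{\dot z}}^2\), one shot has Fisher information
at most \(4R^2\abs{\ip u{\dot y}}^2/\norm{Py}^2\) about \(\theta\).  The covariance
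of \(\dot y\) is at most \(\gamma^2I\), so \(\E\abs{\ip u{\dot y}}^4\le2\gamma^4\).
The variable \(\norm{Py}^2\) is a sum of independent exponentials whose means are
at most \(R^2/6\) and add up to at least \(5R^2/6\).  By concavity of the
logarithm, its Laplace transform at \(t\) is at most \((1+tR^2/6)^{-5}\).  Thus
\[
\E\norm{Py}^{-4}\le\int_0^\infty t(1+tR^2/6)^{-5}\,dt=3R^{-4}.
\]
By Cauchy--Schwarz, the mean information per shot is at most \(10\gamma^2\).  The
design is independent of \(\xi\), so \eqref{eq:tv} shows that the outcome laws at
\(\theta=\pm1\) have mean total variation at most \(\gamma\sqrt{10B}\le1/32\).

By \eqref{eq:paired}, the two task values differ by
\[
\frac{R^2}{\norm y^2}\sum_j\ts_j\sigma_j^2\abs{\xi_j}^2\sin\frac{2\gamma}{\sigma_j}
\ge\frac{\gamma R^2}{\norm y^2}\sum_j\ts_j\sigma_j\abs{\xi_j}^2.
\]
The last sum has mean at least \(RZ\) and second moment at most twice its squared
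mean.  By the Paley--Zygmund inequality it is at least \(RZ/2\) with probability
at least \(1/8\).  Also \(\norm y^2\le32R^2\) with probability at least \(15/16\).
The difference is therefore at least \(\gamma RZ/64\) with probability at least
\(1/16\).  Averaging \eqref{eq:two-point} bounds the mean squared error below by
\(\frac14(\gamma RZ/64)^2(\frac1{16}-\frac1{32})\gtrsim\widetilde\Psi_{\rm fix}^2\).
\end{proof}

\section{Limits of Adaptive Acquisition}
\label{sec:adaptive}

The last proof uses the independence of the probes and the hidden vector, and
feedback destroys that independence.  We replace it by a property that holds for
each outcome separately.  The property is exact in an auxiliary photodetection
model, to which we then reduce fidelity protocols.

\subsection{Posterior laws under photodetection}

Let \(U\) be a finite-dimensional complex inner-product space.  The law
\(\CN(0,\Sigma)\) has density proportional to \(e^{-\ip y{\Sigma^{-1}y}}\).  Under
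this law a Hermitian form \(\ip y{Wy}\) has variance \(\Tr(W\Sigma W\Sigma)\).

\begin{definition}[Photodetection protocol]
A query to an unknown \(y\in U\) is a pair \((t,w)\in\C\times U\).  Its intensity
is \(\lambda=\abs{t+\ip wy}^2\), and its energy is \(\norm w^2\).  It returns \(0\)
with probability \(e^{-\lambda}\), and \(1\) otherwise.  A protocol of energy
\(\En\) adaptively makes a bounded number of queries, whose energies sum to at most
\(\En\) on every run.
\end{definition}

We state the next two results for deterministic protocols; for randomized
protocols they apply to each value of the seed.  For a transcript \(\tau\), let
\(L_\tau(y)\) be its probability and let \(M_\tau=\sum ww^*\), summed over its
queries.  Thus \(\Tr M_\tau\le\En\).

The proof below recognizes the posterior as a Husimi function \cite{husimi} and
uses the standard description of its radial part.  The conclusion has the form of
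H\'ajek's asymptotic convolution theorem \cite{hajek}, but it concerns the
posterior and holds at every sample size.

\begin{theorem}[Posterior convolution]
\label{thm:convolution}
Let \(y\sim\CN(0,\Sigma)\) with \(\Sigma\succ0\), let \(\tau\) be a photodetection
transcript of positive probability, and put \(S=(\Sigma^{-1}+M_\tau)^{-1}\).  For
every Hermitian \(W\), the posterior law of \(\ip y{Wy}\) is that of
\[
\ip\eta{W\eta}+Y,
\qquad\eta\sim\CN(0,S),
\]
for some real random variable \(Y\) independent of \(\eta\).
\end{theorem}

\begin{proof}
For a query \((t,w)\), put \(x=\ip wy\).  The two answers have probabilities
\[
e^{-\abs x^2}\bigl|e^{-\bar tx-\abs t^2/2}\bigr|^2
\qquad\text{and}\qquad
e^{-\abs x^2}\bigl|e^{-\bar tx-\abs t^2/2}\bigr|^2
\sum_{m\ge1}\frac{\abs{t+x}^{2m}}{m!}.
\]
The transcript determines all its queries.  Multiplying these probabilities gives
\begin{equation}
L_\tau(y)=e^{-\ip y{M_\tau y}}\sum_i\abs{h_i(y)}^2
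\label{eq:likelihood}
\end{equation}
for countably many entire functions \(h_i\).

Choose an orthonormal eigenbasis of \(S^{1/2}WS^{1/2}\), with eigenvalues
\(\lambda_j\), and let \(\xi_j\) be the coordinates of \(S^{-1/2}y\).  Then
\(\ip y{Wy}=\sum_j\lambda_j\abs{\xi_j}^2\), and the posterior density of \(\xi\) is
proportional to \(e^{-\norm\xi^2}\sum_i\abs{h_i(S^{1/2}\xi)}^2\).  Expand each
entire function in monomials and average over the phases of the \(\xi_j\).  The
cross terms vanish.  The variables \(r_j=\abs{\xi_j}^2\) therefore have density
\[
\sum_{m}c_m\prod_j\frac{r_j^{m_j}e^{-r_j}}{m_j!},
\qquad c_m\ge0,\quad\sum_mc_m=1,
\]
where \(m\) ranges over multi-indices.  Given \(m\), the \(r_j\) are independent
gamma variables of shapes \(1+m_j\).  We may thus write \(r_j=E_j+G_j\), where the
\(E_j\) are independent unit exponentials that are also independent of \((G_j)_j\).
Finally, \(\sum_j\lambda_jE_j\) has the law of \(\ip\eta{W\eta}\).
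\end{proof}

The theorem is an equality with \(Y=0\) when no data are collected.  It can
therefore be subtracted from the prior variance without losing a constant, which
gives part (i) below.  We will also use
\begin{equation}
0\preceq\Sigma-S\preceq\Sigma M_\tau\Sigma,
\label{eq:resolvent}
\end{equation}
which follows from \(0\le1-(1+x)^{-1}\le x\) for \(x\ge0\).

\begin{corollary}[Information, density, and likelihood bounds]
\label{cor:three}
A photodetection protocol of energy \(\En>0\) has the following properties.
\begin{enumerate}
\item[(i)] If \(y\sim\CN(0,\Sigma_\theta)\) for a smooth family
\(\Sigma_\theta\succ0\), the Fisher information of the transcript about \(\theta\)
is at most \(2\En\norm{\dot\Sigma\Sigma^{-1}\dot\Sigma}\).
\item[(ii)] In Theorem \ref{thm:convolution}, the posterior density of
\(\norm y^2\) is at most \(1/\norm S_F\).
\item[(iii)] For each \(r>0\) there is a probability law \(Q\) on transcripts such
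that \(L_\tau(y)\le e^{2\sqrt{r\En}}Q(\tau)\) whenever \(\norm y^2=r\).
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Put \(W=\Sigma^{-1}\dot\Sigma\Sigma^{-1}\).  The score of the transcript is the
centred posterior mean of \(\ip y{Wy}\).  The law of total variance, Theorem
\ref{thm:convolution}, and \eqref{eq:resolvent} give
\begin{align*}
\mathcal I(\theta)
&\le\Tr(W\Sigma W\Sigma)-\E\Tr(WSWS)
=\E\Tr\{W(\Sigma-S)W(\Sigma+S)\}\\
&\le2\E\Tr(W\Sigma M_\tau\Sigma W\Sigma)
=2\E\Tr(M_\tau\dot\Sigma\Sigma^{-1}\dot\Sigma).
\end{align*}
Now use \(\Tr M_\tau\le\En\).

(ii) The variable \(\norm\eta^2\) is a sum of independent exponentials.  It has a
log-concave density and variance \(\norm S_F^2\).  A log-concave density on the line
is bounded by the reciprocal of its standard deviation
\cite[Lemma 5.5]{lovasz}, and convolution preserves this bound.

(iii) Let \(Q\) be the transcript law under the prior \(\CN(0,tI)\), and put
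\(S=(t^{-1}I+M_\tau)^{-1}\).  By \eqref{eq:likelihood},
\[
Q(\tau)=\det(I+tM_\tau)^{-1}\,\E\sum_i\abs{h_i(\eta)}^2,
\qquad\eta\sim\CN(0,S).
\]
Every entire function satisfies
\(\abs{h(y)}^2\le e^{\ip y{S^{-1}y}}\E\abs{h(\eta)}^2\) \cite{bargmann}; this is
Cauchy--Schwarz applied to its power series in the coordinates \(S^{-1/2}y\).  Hence
\[
L_\tau(y)\le e^{r/t}\det(I+tM_\tau)Q(\tau)\le e^{r/t+t\En}Q(\tau).
\]
Take \(t=\sqrt{r/\En}\).
\end{proof}

\subsection{Simulation of fidelity probes}

The failure probability \(1-F\) of a fidelity probe is not of the form
\eqref{eq:likelihood} with a rank-one matrix \(M_\tau\).  We therefore simulate the
probe by a random number of queries.  The simulation requires the norm of the
displacement, and it can break down when a probe comes very close to the true
state.  It keeps a list of the directions at which this might have happened.

\begin{proposition}[Simulation at known radius]
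\label{prop:simulation}
There is a universal \(C_1\ge4\) with the following property.  Fix a subspace
\(U\subset\psi_0^\perp\), a number \(0<r\le1/100\), and a \((B,\infty,\infty)\)
protocol with output \(\widehat A\).  There is a randomized photodetection protocol
of energy \(C_1B\) that outputs a number \(\widetilde A\) and a list \(\mathcal U\)
of at most \(4000rB\) vectors in the unit ball of \(U\), such that
\[
\Prob_{\psi_y}(\widehat A\in\mathcal J)
\le\Prob_y(\widetilde A\in\mathcal J)
+\Prob_y\bigl(\abs{\ip uy}^2>r/16\text{ for some }u\in\mathcal U\bigr)
+\frac3{100}
\]
for every interval \(\mathcal J\) and every \(y\in U\) with \(\norm y^2=r\).
\end{proposition}

\begin{proof}
We first turn a query of intensity \(\lambda\le4/5\) into a coin of bias
\(\lambda\).  Huber's linear Bernoulli factory \cite{huber} does the following for
given \(M>1\) and \(0<\delta<1\): from coins of unknown bias \(p\le(1-\delta)/M\),
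it produces a coin of bias \(Mp\) using at most \(9.5M/\delta\) flips on average.
A query is a coin of bias \(p=1-e^{-\lambda}\), and \(3p/2\le5/6\).  We can
therefore produce coins of bias \(3p/2\).  Draw \(m\ge1\) with probability
\((2/3)^m/(m\log3)\), and multiply \(m\) such coins.  The product has bias
\(\sum_mp^m/(m\log3)=\lambda/\log3\).  A second factory, with \(M=\log3\), gives
bias \(\lambda\).  By Wald's identity, the mean number of queries is at most a
universal \(C_0\ge1\).

Up to phase, write a probe as \(a\psi_0+bu\), where \(a,b\ge0\) and \(u\perp\psi_0\)
is a unit vector.  Put
\[
x=\ip uy,
\qquad\alpha=a\sqrt{1-r},
\qquad q=1-\alpha^2=b^2+a^2r.
\]
Then \(F=\abs{\alpha+bx}^2\) and \(q\ge\max\{b^2,r\}\).  In queries and in the list
we replace \(u\) by its projection onto \(U\), which leaves \(x\) unchanged.

If \(q>2/5\), then \(F\le(\sqrt{3/5}+1/10)^2<4/5\).  The coin above simulates the
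probe, using queries of energy at most one.

If \(q\le2/5\), note that \(1-F\le q+2ab\sqrt r\le2q\).  Declare the step active
with probability \(5q/2\), and report success if it is inactive.  An active step
must report failure with probability
\begin{equation}
\frac{1-F}{5q/2}
=\frac45\cdot\frac{\abs{1-\alpha\xi}^2}4
+\frac15\bigl\{1-(1-q/2)\abs\xi^2\bigr\},
\qquad\xi=\frac{2bx}q.
\label{eq:mixture}
\end{equation}
This identity follows by expanding the square and using \(\alpha^2=1-q\).  The
quantities \(\abs{1-\alpha\xi}^2/4\) and \((1-q/2)\abs\xi^2\) are intensities of
queries of energy at most \(4b^2/q^2\le4/q\).  Call the step valid if
\(\abs\xi\le1/2\).  Both intensities are then at most \(9/16\), so a mixture of one
coin and the complement of another realizes \eqref{eq:mixture}.  Since
\(\abs\xi^2\le4\abs x^2/q\), an invalid step has both \(q<16r\) and
\(\abs x^2>r/16\).  At each active step with \(q<16r\), append \(u\) to
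\(\mathcal U\) before making any query.

Consider an ideal run in which invalid active steps are answered from the correct
law at no cost.  It has exactly the law of the fidelity protocol.  Per copy, its
mean energy is at most \((5q/2)(4/q)C_0=10C_0\), its mean number of queries is at
most \(C_0\), and its mean number of list entries is at most \(40r\).  Stop the
actual simulation, with an arbitrary output, before its energy exceeds
\(1000C_0B\), its number of queries exceeds \(100C_0B\), or its list length exceeds
\(4000rB\).  By Markov's inequality, the ideal run exceeds one of these limits with
probability at most \(3/100\).  Outside that event, the two runs can be coupled to
agree until the first invalid active step, and such a step places a vector with
\(\abs{\ip uy}^2>r/16\) in the list.  Take \(C_1=1000C_0\).
\end{proof}

\subsection{The adaptive lower bound}

We now hide a parameter in the variances of the paired directions.  The simulation
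is told the norm of the hidden vector, whereas Corollary \ref{cor:three}(i) concerns
an unconditioned Gaussian.  Part (ii) of that corollary connects the two settings,
and part (iii) shows that the simulation rarely breaks down.

\begin{proposition}[Lower bound from a variance profile]
\label{prop:profile}
There is a universal \(c_0>0\) with the following property.  Let
\(J\subset\{1,\ldots,d_*\}\) be nonempty, and let the positive numbers \(\sigma\)
and \(\sigma_j\), \(j\in J\), satisfy
\[
B^{-1}\le\sigma_j^2\le\sigma^2,
\qquad\sum_{j\in J}\sigma_j^2\le c_0R^2,
\qquad B\sigma^2\le c_0N,
\]
where \(N\) is the number of indices with \(\sigma_j\ge\sigma/2\).  Then
\[
\Risk(B,\infty,\infty)
\ge\frac c{\sqrt B}\sum_{j\in J}\ts_j\sigma_j
-2\Bigl(\sum_{j\in J}\ts_j^{\,2}\sigma_j^4\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
\emph{The prior.}
Put \(\En=C_1B\), \(\beta=10^{-3}\), and \(\gamma=\beta/\sqrt\En\), so that
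\(\gamma\le\sigma_j/2\).  On \(U=\operatorname{span}\{e_j^\pm:j\in J\}\), let
\(\Sigma_\theta\) have eigenvalue \(\sigma_j^2\pm\theta\gamma\sigma_j\) at
\(e_j^\pm\).  For \(\abs\theta\le1\) this lies in \([\sigma_j^2/2,2\sigma_j^2]\).
Draw \(\theta\) uniformly from \([-1,1]\), and then draw
\(y\sim\CN(0,\Sigma_\theta)\).  Define
\[
\bar r=2\sum_j\sigma_j^2,\qquad
\nu^2=\sum_j\sigma_j^4,\qquad
\Delta=\gamma\sum_j\ts_j\sigma_j,\qquad
V^2=\sum_j\ts_j^{\,2}\sigma_j^4.
\]
We may assume \(\Delta>0\).  Given \(\theta\), the variable \(\norm y^2\) has mean
\(\bar r\) and variance \(\norm{\Sigma_\theta}_F^2\in[2\nu^2,4\nu^2]\).  The form
\(f(y)\) in \eqref{eq:paired} has mean \(f_0+\theta\Delta\), for a known \(f_0\),
and variance at most \(4V^2\).  The hypotheses give
\[
N\ge1/c_0,\qquad\bar r\ge N\sigma^2/2,\qquad
N\sigma^4/16\le\nu^2\le\sigma^2\bar r/2\le\bar r^2/N.
\]
For small \(c_0\), the interval \(I_0=[\bar r-20\nu,\bar r+20\nu]\) is therefore
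contained in \([\bar r/2,2\bar r]\subset(0,R^2/100]\).

Suppose that a protocol has worst-case error \(\varepsilon\) with
\(10\varepsilon+20V\le\beta\Delta\).  When \(r=\norm y^2\in I_0\), run it on
\(\psi_y\in\mathcal B_R\), and put
\(\widehat\theta=(\widehat A-a_0-\mu'r-f_0)/\Delta\).  Three applications of
Chebyshev's inequality give
\begin{equation}
\Prob\bigl(\norm y^2\in I_0,\ \abs{\widehat\theta-\theta}\le\beta\bigr)\ge0.97.
\label{eq:success}
\end{equation}
We will contradict this bound.  It then follows that
\(\varepsilon>\beta\Delta/10-2V\), which is the claim.

\emph{Decomposition by radius.}
Let \(p_\theta\) be the density of \(\CN(0,\Sigma_\theta)\).  For \(h\ge0\), define
the surface integral
\[
\mathcal D_{\theta,r}[h]=\frac1{2\sqrt r}\int_{\norm y^2=r}h(y)p_\theta(y)\,dS(y).
\]
As a function of \(r\), this is the density of \(\norm y^2\) under the measure
\(hp_\theta\,dy\).  It is continuous for continuous \(h\), so density bounds then
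hold at every \(r>0\).

Fix \(r\in I_0\), take the simulation of Proposition \ref{prop:simulation} for this
\(r\), and fix its seed.  We regard it as a photodetection protocol on all of \(U\).
Put \(\widetilde\theta(\tau)=(\widetilde A-a_0-\mu'r-f_0)/\Delta\), and define
\begin{align*}
G_1&=\frac12\int_{-1}^1\sum_\tau
\mathbf 1\{\abs{\widetilde\theta(\tau)-\theta}\le\beta\}\,
\mathcal D_{\theta,r}[L_\tau]\,d\theta,\\
G_2&=\frac12\int_{-1}^1\sum_\tau\sum_{u\in\mathcal U(\tau)}
\mathcal D_{\theta,r}\bigl[L_\tau\mathbf 1\{\abs{\ip uy}^2>r/16\}\bigr]\,d\theta.
\end{align*}
Integrate the inequality of Proposition \ref{prop:simulation} over each sphere, and
then over \(\theta\) and \(r\in I_0\).  The probability in \eqref{eq:success} is at
most
\begin{equation}
0.03+40\nu\sup(G_1+G_2),
\label{eq:transfer}
\end{equation}
where the supremum is over \(r\in I_0\) and the seed.

\emph{The first term.}
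By \eqref{eq:resolvent} and \(\Sigma_\theta\preceq2\sigma^2I\), every transcript
satisfies
\[
\norm{\Sigma_\theta-S}_F^2
\le\norm{\Sigma_\theta}\Tr(\Sigma_\theta M_\tau\Sigma_\theta)
\le8\sigma^6\En\le128C_1c_0\nu^2.
\]
Thus \(\norm S_F\ge\nu\) for small \(c_0\).  Let \(P_\theta\) be the transcript law
under \(\CN(0,\Sigma_\theta)\).  Corollary \ref{cor:three}(ii) gives
\(\mathcal D_{\theta,r}[L_\tau]\le P_\theta(\tau)/\nu\).  Since
\(\dot\Sigma\Sigma^{-1}\dot\Sigma\preceq2\gamma^2I\), part (i) gives
\(\mathcal I(\theta)\le4\beta^2\), and \eqref{eq:tv} gives
\(\TV(P_\theta,P_0)\le\beta\).  If \(\tau\) is drawn from \(P_0\) independently of
\(\theta\), then \(\abs{\widetilde\theta-\theta}\le\beta\) has probability at most
\(\beta\).  Consequently \(G_1\le2\beta/\nu\).

\emph{The second term.}
Put \(m=r/\sigma^2\).  Then \(m\ge N/4\), and so \(rB\le c_0Nm\le4c_0m^2\).  For
\(\norm u\le1\),
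\[
\mathbf 1\{\abs{\ip uy}^2>r/16\}\le e^{-m/64}e^{\abs{\ip uy}^2/(4\sigma^2)}.
\]
Multiplying \(p_\theta\) by the last exponential gives the density of a law
\(\CN(0,\Sigma')\) with \(\Sigma'\succeq\Sigma_\theta\), times the factor
\(\{1-\ip u{\Sigma_\theta u}/(4\sigma^2)\}^{-1}\le2\).  Under that law the density
of \(\norm y^2\) is at most \(1/\norm{\Sigma'}_F\le1/\nu\), by Corollary
\ref{cor:three}(ii) with no queries.  Part (iii) and the bound on the list length
now give
\[
G_2\le e^{2\sqrt{r\En}}\cdot4000rB\cdot\frac{2e^{-m/64}}\nu
\le\frac{32000c_0}\nu\,m^2\exp\Bigl(4\sqrt{C_1c_0}\,m-\frac m{64}\Bigr).
\]
For small \(c_0\) the exponent is at most \(-m/128\), and then \(G_2\le\beta/\nu\).

The bound \eqref{eq:transfer} is therefore at most \(0.03+120\beta=0.15\), which
contradicts \eqref{eq:success}.
\end{proof}

It remains to choose the profile.  For the leading directions we make
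\(\sigma_j^2\) proportional to \(\ts_j^{-2/3}\), the reciprocal of the allocation in
Proposition \ref{prop:recentred}.  For the trailing directions we make it
proportional to \(\ts_j^{\,2}\).

\begin{theorem}[Optimality among all fidelity protocols]
\label{thm:lower}
There is a universal \(c>0\) such that, for every \(O,\psi_0,R\), all integers
\(B,K\ge1\), and \(0\le T\le\infty\),
\[
\Risk(B,K,T)\ge c\Bigl(\Phi_T+\frac{R^2s_{4K}}{\sqrt K}\Bigr).
\]
Together with Theorem \ref{thm:upper}, this gives \(\Risk(B,\infty,T)\asymp\Phi_T\).
\end{theorem}

\begin{proof}
By Propositions \ref{prop:quantum}, \ref{prop:settings}, and \ref{prop:fixed}, and by
\eqref{eq:tilde}, it suffices to show for \(n\ge1\) that
\(\Risk:=\Risk(B,\infty,\infty)\) is bounded below by multiples of
\(\widetilde\Psi_{\rm head}\) and \(\widetilde\Psi_{\rm tail}\).  Let \(\zeta>0\) be a
sufficiently small universal constant, and note that \(k\le\sqrt n\le2k\).

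\emph{The leading directions.}
Put \(k_*=\min\{k,d_*\}\), \(J=\{1,\ldots,k_*\}\), and
\(\Lambda=\sum_{j\in J}\ts_j^{\,2/3}\), so that
\(\widetilde\Psi_{\rm head}=\Lambda^{3/2}/B\).  If \(\zeta\Lambda\le s_1^{2/3}\), then
\(\widetilde\Psi_{\rm head}\lesssim\Psi_{\rm q}\lesssim\Risk\).  Otherwise
\(\zeta k_*>1\).  Set
\[
\sigma^2=\frac{2\zeta k_*}B,
\qquad
\sigma_j^2=\min\Bigl\{\frac{\zeta\Lambda}{B\,\ts_j^{\,2/3}},\,\sigma^2\Bigr\},
\]
with \(\sigma_j=\sigma\) if \(\ts_j=0\).  Then \(B\sigma_j^2\ge1\) and
\(\sum_j\sigma_j^2\le2\zeta R^2\).  Since \(\Lambda\ge j\,\ts_j^{\,2/3}\), each
\(j\ge k_*/2\) has \(\sigma_j\ge\sigma/2\).  Hence \(N\ge k_*/2\) and
\(B\sigma^2\le4\zeta N\), so Proposition \ref{prop:profile} applies.  The indices at
which the minimum is \(\sigma^2\) have \(\ts_j^{\,2/3}\le\Lambda/(2k_*)\), and they
carry at most half of \(\Lambda\).  Thus
\[
\sum_j\ts_j\sigma_j\ge\frac12\sqrt{\frac\zeta B}\,\Lambda^{3/2},
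\qquad
\sum_j\ts_j^{\,2}\sigma_j^4\le\frac{\zeta^2\Lambda^3}{B^2}.
\]
It follows that
\(\Risk\ge(c\sqrt\zeta/2-2\zeta)\widetilde\Psi_{\rm head}
\gtrsim\widetilde\Psi_{\rm head}\).

\emph{The trailing directions.}
If \(k<\zeta^{-2}\), then \(n\) is bounded and
\(\widetilde\Psi_{\rm tail}\lesssim\Psi_{\rm q}\).  Assume \(k\ge\zeta^{-2}\), and put
\[
J=\{j\le d_*:k<j\le k+\lceil\zeta^2n\rceil\},
\qquad Z^2=\sum_{j\in J}\ts_j^{\,2}.
\]
Monotonicity gives \(RZ/\sqrt B\ge\zeta\widetilde\Psi_{\rm tail}\).  If
\(Z^2\le k\ts_k^{\,2}\), then
\[
\frac{RZ}{\sqrt B}=\frac{\sqrt n\,Z}B\le\frac{2k^{3/2}\ts_k}B
\le2\widetilde\Psi_{\rm head}\lesssim\Risk.
\]
Otherwise \(J\) has more than \(k\) elements.  Put \(\sigma^2=\zeta^2R^2/k\), so that
\(1\le B\sigma^2\le4\zeta^2k\).  Set \(\sigma_j=\sigma\) on the first \(k\) elements
of \(J\), and \(\sigma_j=\max\{\zeta R\ts_j/Z,B^{-1/2}\}\) on the others.  Then
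\(\zeta R\ts_j/Z\le\sigma_j\le\sigma\) for all \(j\in J\), while \(N\ge k\) and
\(\sum_j\sigma_j^2\le4\zeta^2R^2\).  Proposition \ref{prop:profile} gives
\[
\Risk\ge\frac{c\zeta RZ}{\sqrt B}-2\sigma^2Z
\ge(c\zeta-4\zeta^2)\frac{RZ}{\sqrt B}\gtrsim\widetilde\Psi_{\rm tail}.
\]
For the last assertion of the theorem, take \(K>\max\{B,D\}\) in both bounds.
\end{proof}

\section{Acquisition Cost and Further Tasks}
\label{sec:consequences}

With the error determined, we can compare the three resources.  We then treat mixed
states and a nonlinear task.

\subsection{Copies, settings, and feedback}

For a target \(\varepsilon>0\), let \(B_T(\varepsilon)\) be the least \(B\ge1\) with
\(\Phi_T\le\varepsilon\), and let \(K(\varepsilon)\) be the least \(K\ge1\) with
\(R^2s_K/\sqrt K\le\varepsilon\).  By Theorem \ref{thm:upper}, error \(C\varepsilon\)
is attainable with \(B_T(\varepsilon)\) copies and \(CK(\varepsilon)\) settings at the
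same time.  By Theorem \ref{thm:lower}, a protocol with \(B,K\ge1\) and error at most
\(c\varepsilon\) has \(B\ge B_T(\varepsilon)\) and \(K\ge K(\varepsilon)/4\).  Thus
copies cannot be exchanged for settings beyond constant factors.

In the cost model of \cite{hay_sharon}, a protocol costs
\(c_{\rm shot}B+c_{\rm set}K+c_{\rm fb}T\).  Up to universal constants in cost and
accuracy, the least cost is therefore
\[
c_{\rm set}K(\varepsilon)
+\min\{c_{\rm shot}B_0(\varepsilon),\ c_{\rm shot}B_1(\varepsilon)+c_{\rm fb}\}.
\]
The following case includes all nonidentity Pauli observables, after an affine change
of scale, with \(d=D/2\).

\begin{corollary}[Two-valued observables]
\label{cor:projector}
Let \(O\) be a projection, and let \(d\ge1\) be the smaller of its rank and corank.
Then \(\Psi_{\rm q}=(v+R)\min\{R,B^{-1/2}\}\), and
\begin{align*}
\Risk(B,\infty,0)&\asymp\Psi_{\rm q}+\min\{R^2,\ R\sqrt{d/B}\},\\
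\Risk(B,\infty,T)&\asymp\Psi_{\rm q}+\min\{R^2,\ R\sqrt{d/B},\ d^{3/2}/B\}
\qquad(T\ge1).
\end{align*}
\end{corollary}

\begin{proof}
Here \(s_j=1\) for \(j\le d\), and \(s_j=0\) otherwise.  If \(n<1\), both minima are at
most \(R^2\le\Psi_{\rm q}\).  If \(n\ge1\), then
\(\Psi_{\rm fix}\asymp R\sqrt{\min\{d,n\}/B}\).  For \(d\le k\) we have
\(\Psi_{\rm tail}=0\) and \(\Psi_{\rm head}=d^{3/2}/B\), which is the smallest of the
three entries.  For \(d>k\) we have \(\Psi_{\rm head}\asymp R\sqrt{k/B}\), so
\(\Psi_{\rm head}+\Psi_{\rm tail}\asymp\Psi_{\rm fix}\), and the third entry exceeds
the second.
\end{proof}

For these observables, feedback reduces the error by a factor of order
\[
\max\Bigl\{1,\ \min\Bigl\{\frac{R\sqrt d}{v+R},\ \frac{R\sqrt B}{d}\Bigr\}\Bigr\}.
\]
When \(v\asymp1\), a fixed batch is thus optimal up to constants exactly when
\(R\lesssim\max\{d^{-1/2},dB^{-1/2}\}\).  Table \ref{tab:resources} lists the
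resources when no localization is available.

\begin{table}[H]
\centering
\caption{Orders of the resources needed for error \(\varepsilon\le c\) in Corollary
\ref{cor:projector} at \(R=1\).}
\label{tab:resources}
\begin{tabular}{@{}lcc@{}}
\toprule
Access & Copies & Settings\\
\midrule
Fidelity probes, \(T=0\) & \(d/\varepsilon^2\) & \(\min\{d,\varepsilon^{-2}\}\)\\
Fidelity probes, any \(T\ge1\)
& \(\varepsilon^{-2}+\min\{d/\varepsilon^2,\ d^{3/2}/\varepsilon\}\)
& \(\min\{d,\varepsilon^{-2}\}\)\\
Unrestricted measurements & \(\varepsilon^{-2}\) & \(1\)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mixed states}

Recentring works because the projection of a pure state onto a block is a single
vector.  The next theorem shows that the gain from feedback depends on this fact.

\begin{theorem}[Mixed-state error]
\label{thm:mixed}
Let \(\Risk_{\rm mix}\) be the minimax error for \(\Tr(O\rho)\) over all density
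matrices with \(\ip{\psi_0}{\rho\psi_0}\ge1-R^2\), where a probe succeeds with
probability \(\ip\phi{\rho\phi}\).  For every \(0\le T\le\infty\), the bounds of
Theorems \ref{thm:upper} and \ref{thm:lower} hold for \(\Risk_{\rm mix}\) with
\(\Phi_0\) in place of \(\Phi_T\).
\end{theorem}

\begin{proof}
Propositions \ref{prop:eigen} and \ref{prop:random} hold with
\(\norm{\Pi\psi}^2\) replaced by \(\Tr(\Pi\rho)\).  In the second, the bound
\(\E F^2\le2(\E F)^2\) follows from \(\abs{\rho_{ij}}^2\le\rho_{ii}\rho_{jj}\).  The
constant estimate still has error at most \(2vR+s_1R^2\).  The proof of Theorem
\ref{thm:upper} for \(T=0\) therefore applies unchanged.

Pure states give the lower bounds \(\Psi_{\rm q}\) and \(R^2s_{4K}/\sqrt K\).  For
\(\Psi_{\rm fix}\), reduce to \(n\ge1\) and \(Z^2>6s_1^2\) as in Proposition
\ref{prop:fixed}, and take \(\gamma\) and \(\sigma_j\) from \eqref{eq:fixed-sigma}.
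Let \(\Sigma_\theta\) have eigenvalue \((\sigma_j^2\pm\theta\gamma\sigma_j)/4\) at
\(e_j^\pm\), and vanish on the orthogonal complement of these vectors.  Its trace is
constant and at most \(R^2\), and \(\Sigma_\theta\preceq I/2\).  Put
\[
\rho_\theta=(1-\Tr\Sigma_\theta)\psi_0\psi_0^*+\Sigma_\theta,
\qquad\abs\theta\le1.
\]
For a probe \(a\psi_0+w\) with \(w\perp\psi_0\), we have \(F\ge\ip w{\Sigma w}\) and
\(1-F\ge\norm w^2-\ip w{\Sigma w}\ge\ip w{\Sigma w}\).  By Cauchy--Schwarz,
\[
\dot F^2=\ip w{\dot\Sigma w}^2\le\tfrac12\gamma^2\ip w{\Sigma w}\le\gamma^2F(1-F).
\]
Every probe thus has information at most \(\gamma^2\).  By the chain rule, every
adaptive protocol has information at most \(B\gamma^2\), and the laws at
\(\theta=\pm1\) have total variation at most \(1/128\).  The task values differ by
\(\frac\gamma2\sum_j\ts_j\sigma_j\ge\gamma RZ/2\).  Apply \eqref{eq:two-point}.
\end{proof}

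\subsection{Schmidt-spectrum task}

The main numerical example of \cite{hay_sharon} is the ordered Schmidt spectrum.  When
one side of the cut has fixed dimension, its minimax error on the full ball follows
from the results for observables.

\begin{corollary}[Schmidt spectrum of a small subsystem]
\label{cor:schmidt}
Let \(\C^D=\C^a\otimes\C^b\) with \(2\le a\le b\), and suppose that the ordered Schmidt
probabilities of \(\psi_0\) satisfy \(p_1>p_2>0\).  With no limit on settings and
\(T\ge1\), the minimax root-mean-square Euclidean error for the ordered Schmidt
spectrum on \(\mathcal B_R\) has order
\[
\min\{R,B^{-1/2}\}+\min\{R^2,\ R\sqrt{b/B},\ b^{3/2}/B\}.
\]
For \(T=0\), the same formula holds without the entry \(b^{3/2}/B\).  The constants
depend only on \(a\), \(p_1\), and \(p_2\).
\end{corollary}

\begin{proof}
Let \(X_1,\ldots,X_{a^2}\) be a Frobenius-orthonormal basis of Hermitian matrices on
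\(\C^a\).  Estimate the observables \(X_i\otimes I\) in parallel, with
\(\lfloor B/a^2\rfloor\) copies each; if \(B<a^2\), use their values at the centre.
Each has \(v\le1\) and \(s_j\le2\), with \(s_j=0\) for \(j>ab/2\).  Theorem
\ref{thm:upper} and the computation in Corollary \ref{cor:projector} give the stated
bound for the Frobenius error of the reduced density matrix.  The Hoffman--Wielandt
inequality transfers it to the ordered eigenvalues.

For the lower bound, write \(\psi_0=\sum_{j\le a}\sqrt{p_j}\,e_j\otimes e_j'\).  Choose
orthogonal subspaces \(W_1,W_2\subset\C^b\) of dimension \(\lfloor(b-a)/2\rfloor\), both
orthogonal to \(e_1',\ldots,e_a'\).  Put
\[
U=\operatorname{span}\{e_j\otimes e_j':j\le a\}
\oplus(e_1\otimes W_1)\oplus(e_2\otimes W_2).
\]
Every state in \(U\) has a diagonal reduced density matrix.  Let
\(R'=\min\{R,(p_1-p_2)/2\}\).  On \(U\cap\mathcal B_{R'}\), each diagonal entry is within
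\(R'\) of the corresponding \(p_j\), so the largest Schmidt probability is the
expectation of \(e_1e_1^*\otimes I\).  This operator restricts to a projection on \(U\),
with \(d=1+\lfloor(b-a)/2\rfloor\) and \(v^2=p_1(1-p_1)\).  A probe outside \(U\) can be
simulated by its normalized projection onto \(U\), followed by discarding successes at
random.  Corollary \ref{cor:projector} therefore applies in \(U\) with radius \(R'\).
Finally, \(d\) is comparable to \(b\), and \(R'\) is comparable to \(R\), with constants
depending only on \(a,p_1,p_2\).
\end{proof}

\end{document}
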